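\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\begin{document}
\title{Delay versus Masking in Tropical Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical group testing describes pooled PCR tests by min-plus arithmetic and
lets a specimen enter a tube late. We study how far such delays overcome
masking in zero-error nonadaptive testing. Suppose that the Ct values lie in a
known finite range, at most $D\ge3$ persons are infected, and each specimen
goes into at most $w$ tubes. For fixed $D$ and $w$ with $(D-1)\nmid w$, and
with unrestricted delay, the largest population that $T$ tubes can serve is
$\Theta(T^{2\lceil w/(D-1)\rceil-1})$. Binary testing serves only
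$O(T^{\lceil w/(D-1)\rceil})$. In the optimal codes every person is a real
polynomial whose values select her tubes and whose slopes set her delays.
When pipetting is unlimited and $D\ge3$ is fixed, $N$ persons need
$\Theta(\log_{q+1}N+\log\log N)$ tubes, where $q-1$ is roughly the ratio of the
maximum delay to the Ct range. Finally, for unbounded Ct values, we show that
the necessary condition of Wang, Gabrys, and Vardy on block designs is also
sufficient, and that polynomial delay is always enough, as they conjectured.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{pooled} PCR test reports a cycle threshold (Ct) value, and that
value is set almost entirely by the most heavily infected specimen in the
pool. Lighter infections in the same tube leave no trace. This effect is
called \emph{masking}. Wang, Gabrys, and Vardy \cite{WGV22} proposed to fight
it with \emph{delays}: a specimen of Ct value $x$ that is added after $\delta$
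cycles acts like one of Ct value $\delta+x$, and the tube reports the least of
these sums. Their nonadaptive codes for one and two patients use fewer tubes
than any binary scheme.

For more patients, they showed that the pools of a code for $D$ patients must
be $(D-1)$-disjunct. Binary group testing obeys the same condition, so delay
seems to buy very little. That argument, however, lets one patient be
arbitrarily heavier than another, whereas real Ct values lie in a known window.
If the window is $\{0,\dots,L\}$, then an infected specimen with a head start of
$L+1$ cycles cannot be masked. The tester can therefore choose, tube by tube,
who masks whom.

The head start has a price, since it can mask everyone who starts later. The
best one can hope for is a fair split: of the tubes that two persons share,
each goes first in half. Real polynomials split fairly, because two curves
exchange the order of their slopes from one crossing to the next. We show that
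this observation nearly doubles the exponent of group testing with bounded
pipetting, and that it is essentially all that delay can do there.

\subsection{Contributions of this paper}

All results concern zero-error nonadaptive testing of $N$ persons, at most $D$
of them infected, with $T$ tubes. If the Ct values lie in $\{0,\dots,L\}$ and
the delays are at most $\ell$, put
\begin{equation}\label{eq:q}
  q:=\Bigl\lfloor\frac{\ell}{L+1}\Bigr\rfloor+1 .
\end{equation}

\begin{itemize}
\item Let the range be bounded and let each specimen go into at most $w$
  tubes, where $D\ge3$ and $w$ are fixed. Put $k:=\lceil w/(D-1)\rceil-1$.
  \begin{itemize}
  \item With unrestricted delay and $(D-1)\nmid w$, the optimal population is
    $N=\Theta(T^{2k+1})$ (Corollary~\ref{cor:exponent}). Binary testing has
    $N=O(T^{k+1})$, and so do tropical codes for unbounded Ct values. For
    example, $w=D$ pipets per person give $N=\Theta(T^3)$ instead of $O(T^2)$.
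  \item With limited delay and $(D-1)\nmid w$, we have
    $N=O(T^{k+1}\min(q,T)^k)$ (Theorem~\ref{thm:converse}). This is attained
    for all $\ell$ and $L$ when $w>kD$, and in two further regimes
    (Theorem~\ref{thm:achieve}).
  \item When $(D-1)\mid w$, the exponent for unrestricted delay lies between
    $2k+1$ and $2k+2$. We determine it only for $w=D-1$ and $w=2(D-1)$.
  \end{itemize}
\item Let the range be bounded and pipetting unlimited.
  \begin{itemize}
  \item For fixed $D\ge3$, the optimal number of tubes is
    $\Theta(\log_{q+1}N+\log\log N)$ (Theorem~\ref{thm:tubes}).
  \item The classical bound $O(\log D/D^2)$ on the rate survives until $q$ is
    doubly exponential in $D$. The transition is at
    $\log_2\log_2q=(1+o(1))D$ (Theorem~\ref{thm:rate}).
  \end{itemize}
\item Let the range be unbounded, as in \cite{WGV22}. For every $D$, a block
  design underlies a tropical code if and only if it is
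  $(D-1)$-uniquely-disjunct, and delay $(NT)^5$ suffices
  (Theorem~\ref{thm:exact}). This closes the gap between the necessary and the
  sufficient conditions of \cite{WGV22} and answers its question on polynomial
  delay.
\end{itemize}

These are asymptotic statements about the model. A run of $40$ cycles has a
very small $q$, and for such runs the converse bounds are the relevant part.

\subsection{Organization of this paper}

Section~\ref{sec:prepare} states the problem and reviews earlier work.
Section~\ref{sec:cube} gives a toy example and translates delays into ranks.
Section~\ref{sec:slope} treats bounded pipetting, Section~\ref{sec:free}
unlimited pipetting, and Section~\ref{sec:unique} unbounded Ct values.
Two special cases are deferred to the appendices.

\section{Background and Problem Statement}\label{sec:prepare}

\subsection{Tropical codes}

Write $[n]:=\{1,\dots,n\}$. Person $j\in[N]$ has Ct value $x_j$, which is
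$\infty$ if she is healthy. A \emph{schedule} is a $T\times N$ matrix $S$ of
nonnegative integers and $\infty$'s, where $S_{tj}$ is the delay of person $j$
in tube $t$. Tube $t$ reads
\[
  c_t=(S\odot x)_t:=\min_j\,(S_{tj}+x_j).
\]
A person who attains a finite minimum \emph{dominates} the tube. The
\emph{block} of $j$ is $B_j:=\{t: S_{tj}<\infty\}$, and
$B(C):=\bigcup_{j\in C}B_j$. The \emph{weight} of $S$ is $\max_j|B_j|$. The
schedule is \emph{within maximum delay $\ell$} if its finite entries are at
most $\ell$. The blocks are \emph{$d$-disjunct} if $B_j\not\subseteq B(C)$
whenever $j\notin C$ and $|C|\le d$.

\subsection{Earlier work}

Disjunct designs go back to Kautz and Singleton \cite{KS64}, who built them
from the graphs of polynomials. For fixed weight $w$, the largest $d$-disjunct
designs have $\Theta(T^{\lceil w/d\rceil})$ blocks \cite{EFF85}; see
\cite{IKO20} for the group testing point of view. For unrestricted weight,
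$O(d^2\log N)$ tubes suffice, and the rate is $O(\log d/d^2)$
\cite{DR82,Fur96}.

For tropical codes with unbounded Ct values, \cite[Section~VI]{WGV22} proves
that unique disjunction is necessary and that double disjunction is sufficient.
The latter proof uses exponential delays. Kwan and Wang \cite{KW23} construct
doubly disjunct designs. Paligadu, Johnson, and Aldridge \cite{PJA23} consider
a finite range of Ct values, with small error probability and no delays.

When the delay is unrestricted and the range is finite, a tube can be made to
name the first patient of an ordered list. This is the cascaded test of Mirza,
Karamchandani, and Balachandran \cite{MKB24}; see also \cite{MKJ26}. With
unlimited pipetting, the resulting designs are the suitable permutations of
Dushnik \cite{Dus50}. Spencer \cite{Spe71} showed that $\Theta(\log\log N)$ of
them are needed for fixed $D\ge3$, and Kierstead \cite{Kie96} studied the
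dependence on $D$. Section~\ref{sec:free} interpolates between those results
and the binary ones, and it borrows their methods. We are not aware of an
earlier result on the exponent for bounded weight. Our
Corollary~\ref{cor:exponent} applies to cascaded tests as well.

\subsection{Problem statement}

\begin{dfn}
A schedule $S$ is a \emph{$(T,N,D)$-tropical code for range $L$} if
$x\mapsto S\odot x$ is injective on the vectors in $\{0,\dots,L,\infty\}^N$
with at most $D$ finite entries. It is a code \emph{for unbounded range} if this
holds for every $L$.
\end{dfn}

Codes for unbounded range are the tropical codes of \cite{WGV22}. Binary group
testing is the case $\ell=L=0$. We ask for the largest $N$ given $T$, $D$,
$\ell$, $L$, and the weight. Whenever $\ell$ and $L$ are given, $q$ is as
in~\eqref{eq:q}.

\section{Three Infections and Head Starts}\label{sec:cube}

\subsection{A cube of persons---a toy example}

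Index $n^3$ persons by triples $(a,b,c)\in[n]^3$ and prepare $3n$ tubes
$\mathrm A_a$, $\mathrm B_b$, $\mathrm C_c$. Person $(a,b,c)$ joins three of
them, with the following priorities:
\[
  b-c\ \text{ in }\mathrm A_a,\qquad c-a\ \text{ in }\mathrm B_b,\qquad
  a-b\ \text{ in }\mathrm C_c .
\]
In each tube, add the specimens in increasing order of these numbers, breaking
ties arbitrarily, and wait $L+1$ cycles after each one. The reading of a tube
then names its first patient and gives her Ct value.

Two persons who share $\mathrm A_a$ and $\mathrm B_b$ differ only in $c$. The
one with the larger $c$ comes first in $\mathrm A_a$, and the other comes first
in $\mathrm B_b$. By symmetry, nobody precedes a given person in two of her
tubes. Two other patients therefore cannot hide her in all three. We obtain a
$(3n,n^3,3)$-tropical code of weight $3$ for range $L$. A $2$-disjunct design
of weight $3$ on $3n$ tubes has only $O(n^2)$ blocks.

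\subsection{From delays to ranks and back}

\begin{dfn}
A \emph{rank matrix with $q$ ranks} is a matrix
$A\in\{0,\dots,q-1,\infty\}^{T\times N}$. Its blocks are defined as for
schedules. Person $i\ne j$ \emph{masks} $j$ in tube $t$ if $A_{ti}\le A_{tj}$.
The matrix is \emph{$d$-exposed} if, whenever $j\notin C$ and $|C|\le d$, there
is a tube of $B_j$ in which no member of $C$ masks $j$.
\end{dfn}

With one rank, being $d$-exposed is the same as being $d$-disjunct.

\begin{lem}[Codes give ranks]\label{lem:necessary}
Let $S$ be a $(T,N,D)$-tropical code for range $L$ within maximum delay $\ell$.
Then $A_{tj}:=\lfloor S_{tj}/(L+1)\rfloor$ is a $(D-1)$-exposed matrix with $q$
ranks and the same blocks.
\end{lem}

\begin{proof}
Let $j\notin C$ and $|C|\le D-1$. Give the members of $C$ Ct value $0$. The code
distinguishes $x_j=L$ from $x_j=\infty$, with everyone else healthy. So some
$t\in B_j$ has $S_{tj}+L<S_{ti}$ for all $i\in C$. Then
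$S_{ti}\ge S_{tj}+L+1$, and hence $A_{ti}>A_{tj}$.
\end{proof}

\begin{lem}[Ranks give codes]\label{lem:sufficient}
Let $A$ have $q$ ranks. Suppose that either
\begin{enumerate}
\item[(a)] $A$ is $D$-exposed, or
\item[(b)] $A$ is $(D-1)$-exposed and no row repeats a finite rank.
\end{enumerate}
Then $(L+1)A$ is a $(T,N,D)$-tropical code for range $L$ within maximum delay
$(q-1)(L+1)$.
\end{lem}

\begin{proof}
Divide a finite reading $c_t$ by $L+1$. The quotient $\rho_t$ is the least rank
of a patient in tube $t$. If only one patient has that rank, the remainder is
her Ct value. In both cases every patient has a tube in which she alone has the
least rank. Put $\rho_t:=\infty$ for negative tubes.

In case (b), $\rho_t$ names the patient, so we are done. In case (a), a patient
$j$ has $A_{tj}\ge\rho_t$ for all $t$. A healthy person has $A_{tj}<\rho_t$ for
some $t$, because $A$ is $D$-exposed. This identifies the patients, and the
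remainders give their Ct values.
\end{proof}

Breaking the ties in a row preserves all strict inequalities. So any
$(D-1)$-exposed matrix can be brought into case (b), using as many ranks as its
largest tube has persons.

\section{Many Infections and Bounded Pipetting}\label{sec:slope}

In this section $D\ge3$ and $w\ge1$ are fixed, and implied constants depend on
them only. Write
\[
  w=k(D-1)+r,\qquad 1\le r\le D-1,
\]
so that $k+1=\lceil w/(D-1)\rceil$.

\subsection{Slopes as delays}

Kautz and Singleton use polynomials of degree at most $k$, any two of which
meet at most $k$ times. The next lemma lets us use degree $2k$.

\begin{lem}[Fair split]\label{lem:split}
Let $g\ne0$ be a real polynomial of degree at most $2k$. At most $k$ real
numbers $\alpha$ satisfy both $g(\alpha)=0$ and $g'(\alpha)\le0$.
\end{lem}

\begin{proof}
Suppose that distinct $\alpha_0,\dots,\alpha_k$ do. Put
$\Pi(z):=\prod_i(z-\alpha_i)$ and write $g=\Pi p$, where $\deg p<k$. In the
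Lagrange interpolation of $p$ at these $k+1$ points, the coefficient of $z^k$
vanishes. Since $g'(\alpha_i)=\Pi'(\alpha_i)p(\alpha_i)$, this says
\[
  0=\sum_{i=0}^k\frac{p(\alpha_i)}{\Pi'(\alpha_i)}
   =\sum_{i=0}^k\frac{g'(\alpha_i)}{\Pi'(\alpha_i)^2}.
\]
No term is positive, so all are zero. Thus $p$ has $k+1$ roots, and $g=0$.
\end{proof}

The lemma is an elementary form of sign alternation. For $k=1$, the reversal of
order between two crossings is a familiar tool in incidence geometry
\cite{MT06}. Multiplicity codes \cite{KSY14} also record derivatives, but they
do so over finite fields. Here the order of the real line is essential.

\begin{pro}\label{pro:slope}
Put $K:=(2k+1)^2w^{2k}$. For all $T\ge wK^2$ and $q\ge1$ there is a matrix with
$T$ tubes, $q$ ranks, and all blocks of size $w$, such that
\begin{itemize}
\item nobody masks a person $j$ in more than $k$ tubes of $B_j$;
\item $N=\Omega(T^{k+1}\min(q,T)^k)$ and $N\le T^{2k+1}$; and
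\item every tube holds at most $T^{2k}$ persons.
\end{itemize}
\end{pro}

\begin{proof}
Let $M:=\lfloor T/(wK^2)\rfloor$, $h:=\min(M,\lceil q/K\rceil)$, and
$n:=\lfloor M/h\rfloor$. A person is a pair $(u,f)$ of integer polynomials.
Here $u$ has degree at most $k$ and coefficients in $\{0,\dots,n-1\}$, while $f$
has degree at most $2k$ and coefficients in $\{0,\dots,h-1\}$. For each
$\alpha\in[w]$ she joins
\[
  \text{the tube }(\alpha,u(\alpha),f(\alpha))\quad\text{with rank }f'(\alpha).
\]

We have $0\le u(\alpha)\le K(n-1)$ and $0\le f(\alpha),f'(\alpha)\le K(h-1)$.
So at most $wK^2nh\le T$ tubes are used, and all ranks are less than $q$. The
population is $N=(nh)^{k+1}h^k$, where $M/2\le nh\le M$ and $h\le M$. This gives
both bounds on $N$. Within one tube, the constant terms of $u$ and $f$ are
determined by the other coefficients. So a tube holds at most
$n^kh^{2k}\le T^{2k}$ persons.

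Now let $(\tilde u,\tilde f)\ne(u,f)$. If $\tilde u\ne u$, the two persons share
at most $k$ tubes. If $\tilde u=u$, put $g:=\tilde f-f\ne0$. Then
$(\tilde u,\tilde f)$ masks $(u,f)$ in her $\alpha$th tube exactly when
$g(\alpha)=0$ and $g'(\alpha)\le0$. Lemma~\ref{lem:split} allows at most $k$
such $\alpha$.
\end{proof}

\begin{thm}[Few pipets, construction]\label{thm:achieve}
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $w>kD$;
\item[(b)] $q\ge T^{2k}$;
\item[(c)] $r\ge2$ and $\min(\ell,L)\ge T^{4D(k+1)}$.
\end{enumerate}
Then there is a $(T,N,D)$-tropical code for range $L$, within maximum delay
$\ell$ and of weight at most $w$, with
\[
  N=\Omega\bigl(T^{k+1}\min(q,T)^k\bigr).
\]
\end{thm}

\begin{proof}
If $T<wK^2$, test individually. Otherwise take the matrix of
Proposition~\ref{pro:slope}. In case (a), any $D$ persons mask $j$ in at most
$kD<w$ of her tubes, so Lemma~\ref{lem:sufficient}(a) applies. In case (b), the
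matrix is $(D-1)$-exposed because $k(D-1)<w$. Breaking ties takes at most
$T^{2k}\le q$ ranks, so Lemma~\ref{lem:sufficient}(b) applies. In both cases
the delay is at most $(q-1)(L+1)\le\ell$. Case (c) is proved in
Appendix~\ref{app:fine}.
\end{proof}

\subsection{No schedule does better}

The classical bound on disjunct designs counts the subsets that lie in only one
block \cite{EFF85}. For ranks we use three substitutes.

\begin{lem}[Few exceptions]\label{lem:except}
Let $A$ have $q$ ranks, and let $P$ be a nonempty set of tubes.
\begin{enumerate}
\item[(i)] Among the persons $j$ with $P\subseteq B_j$, all but at most
  $q^{|P|-1}$ are masked on all of $P$ by a single other person.
\item[(ii)] All persons but at most one are masked on at least half of $P$ by a
  single other person.
\item[(iii)] All persons but at most $2^{2^{|P|-1}}$ are masked on all of $P$ by
  two other persons together.
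\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix $t\in P$. If two persons have the same ranks on $P\setminus\{t\}$, then
one masks the other on all of $P$. So the exceptions have distinct rank vectors
on $P\setminus\{t\}$.

(ii) Take any two persons. In each tube, one masks the other. So one of them
masks the other on at least half of $P$, and they are not both exceptions.

(iii) Suppose there are more exceptions. Sort them by their rank in one tube of
$P$. A sequence of more than $a^2$ terms has a weakly monotone subsequence of
more than $a$ terms \cite{ES35}. Apply this to each of the other $|P|-1$ tubes.
Three exceptions remain whose ranks are monotone in every tube of $P$. In each
tube the middle person is masked by one of the outer two, a contradiction.
\end{proof}

\begin{thm}[Few pipets, converse]\label{thm:converse}
Every $(T,N,D)$-tropical code for range $L$, within maximum delay $\ell$ and of
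weight at most $w$, satisfies
\[
  N=O(T^{k+1}q^k)\qquad\text{and}\qquad N=O(T^m),
\]
where $m:=2k+1$ if $(D-1)\nmid w$, and $m:=2k+2$ otherwise.
\end{thm}

\begin{proof}
Pass to the $(D-1)$-exposed matrix of Lemma~\ref{lem:necessary}.

The sets $P$ with $|P|\le k+1$ have $O(T^{k+1}q^k)$ exceptions of type (i) in
total. Suppose that $j$ is not among them. Split $B_j$ into at most $D-1$ parts
of size at most $k+1$. On each part she is masked by a single person, which
contradicts exposure. This proves the first bound.

For the second bound, note that in both cases
\[
  \lceil m/2\rceil=k+1\qquad\text{and}\qquad w\le(D-3)(k+1)+m .
\]
The sets $P$ with $|P|\le m$ have $O(T^m)$ exceptions of types (ii) and (iii)
in total. Suppose that $j$ is not among them. While more than $m$ tubes of
$B_j$ remain unmasked, choose $m$ of them and use (ii) to mask at least $k+1$
with one person. After at most $D-3$ steps, at most $m$ tubes remain. By (iii),
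two more persons mask all of these. We have used at most $D-1$ persons, which
again contradicts exposure.
\end{proof}

\subsection{The exponent}

\begin{cor}[Few pipets, unrestricted delay]\label{cor:exponent}
Fix $D\ge3$ and $w$ with $(D-1)\nmid w$. For every finite $L$, the largest
$(T,N,D)$-tropical code for range $L$ of weight at most $w$ has
\[
  N=\Theta\bigl(T^{2\lceil w/(D-1)\rceil-1}\bigr).
\]
The constants do not depend on $L$, and delay $T^{2k}(L+1)$ suffices.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:achieve}(b) with Theorem~\ref{thm:converse}.
\end{proof}

If $\ell\le L$, then $q=1$, and Theorem~\ref{thm:converse} gives the classical
bound $N=O(T^{k+1})$. This covers binary testing and all codes for unbounded
range. Under (a) or (c) of Theorem~\ref{thm:achieve}, with $(D-1)\nmid w$, we
know the whole tradeoff. The optimal population grows like $q^k$ until $q$
reaches $T$, and further delay gains only a constant factor.

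When $(D-1)\mid w$, the two theorems place the exponent in $[2k+1,2k+2]$. Both
ends occur. For $w=D-1$ we have $k=0$, and the first bound of
Theorem~\ref{thm:converse} gives $N=\Theta(T)$. The other end is attained in
the following case, which is proved in Appendix~\ref{app:cubic}.

\begin{pro}\label{pro:cubic}
Let $D\ge3$ and $w=2(D-1)$. With finite range and unrestricted delay, the
largest population is $N=\Theta(T^4)$.
\end{pro}

\section{Many Infections and Unlimited Pipetting}\label{sec:free}

We now drop the limit on the weight. The range $L$ is still finite.

\subsection{Lexicographic delays}

The following construction adapts the lexicographic orders in \cite{Spe71} to a
limited number of ranks.

\begin{pro}\label{pro:lex}
For $D\ge3$ and $N\ge4$ there is a $D$-exposed matrix with $q$ ranks and
\[
  T=O\Bigl(D2^D\Bigl(\frac{\log D\,\log N}{\log(q+1)}+\log\log N\Bigr)\Bigr),
\]
where the implied constant is absolute.
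\end{pro}

\begin{proof}
Put $Q:=2D$. If $q<Q$, a $D$-disjunct design with $O(D^2\log N)$ tubes meets the
bound. Otherwise let $h:=\min(\lfloor\log_Qq\rfloor,\lceil\log_2N\rceil)$ and
$M:=\lceil N^{1/h}\rceil$. Name the persons by distinct words in $[M]^h$. For
each tube, draw independent uniformly random maps
$\beta_1,\dots,\beta_h\colon[M]\to\{0,\dots,Q-1\}$. The rank of the word $j$ is
the number with base-$Q$ digits $\beta_1(j_1),\dots,\beta_h(j_h)$, most
significant first. It is less than $Q^h\le q$.

If $i$ and $j$ first differ at position $s$, then $\beta_s(j_s)<\beta_s(i_s)$
guarantees that $i$ does not mask $j$. A person $j$ and a nonempty set of at
most $D$ others thus give a system of at most $D$ inequalities. There are at
most $(hM^2)^D$ such systems. If $m\ge1$ distinct inequalities of a system
concern position $s$, they all hold with probability
\[
  \frac1Q\sum_{v=0}^{Q-1}\Bigl(\frac vQ\Bigr)^m
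  \ge\frac{(1-1/Q)^{m+1}}{m+1}\ge\frac{(1-1/Q)^{2m}}{2^m}.
\]
The positions are independent. So one tube satisfies the whole system with
probability at least $2^{-D}(1-1/Q)^Q\ge2^{-D-2}$. By the union bound, any
$T>2^{D+2}D\ln(hM^2)$ suffices. Since $M\le2N^{1/h}$, this is the claimed bound.
\end{proof}

\begin{thm}[Many pipets, fixed $D$]\label{thm:tubes}
Fix $D\ge3$. For all $N\ge4$, $\ell$, and $L$, the least $T$ of a
$(T,N,D)$-tropical code for range $L$ within maximum delay $\ell$ is
\[
  \Theta\Bigl(\frac{\log N}{\log(q+1)}+\log\log N\Bigr),
\]
with constants depending only on $D$.
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{pro:lex} and
Lemma~\ref{lem:sufficient}(a). Conversely, Lemma~\ref{lem:necessary} gives a
$2$-exposed matrix. Its columns are distinct, so $N\le(q+1)^T$. Every person is
an exception in Lemma~\ref{lem:except}(iii) with $P=[T]$, so
$N\le2^{2^{T-1}}$.
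\end{proof}

\subsection{When delay starts to pay}

For fixed $D$, $\ell$, and $L$, the \emph{rate} is
$R:=\limsup_{T\to\infty}(\log_2N)/T$, where $N$ is the largest population that
$T$ tubes can serve. It is governed by
\[
  E:=D-\log_2\log_2(q+1).
\]

\begin{thm}[Many pipets, large $D$]\label{thm:rate}
For $D\ge3$, with absolute implied constants,
\[
  R=\Omega\Bigl(\frac1{D^2}+\frac{2^{-E}}{D\log D}\Bigr),\qquad
  R=\begin{cases}O(\log E/E^2),&E\ge2,\\ O(2^{-E}),&E<2.\end{cases}
\]
\end{thm}

Fix $0<\varepsilon<1$. If $\log_2\log_2(q+1)\le(1-\varepsilon)D$, then
$R=O_\varepsilon(\log D/D^2)$, which is the classical bound for binary testing.
If $\log_2\log_2(q+1)\ge(1+\varepsilon)D$, the rate is exponentially large in
$D$. The proof of the upper bound combines F\"uredi's argument \cite{Fur96} with
repeated halving, in the spirit of Kierstead's bounds for permutations
\cite{Kie96}.

\begin{proof}
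The lower bound comes from disjunct designs and Proposition~\ref{pro:lex}, by
way of Lemma~\ref{lem:sufficient}(a).

For the upper bound, take a $(D-1)$-exposed matrix with $q$ ranks. Choose an
integer $1\le b\le(D+1)/3$, and put $s:=D+1-3b$ and $m:=\lceil T/b^2\rceil$.
Discard the exceptions of Lemma~\ref{lem:except}(ii) for all $|P|\le m$, and
those of Lemma~\ref{lem:except}(i) for all $|P|\le m2^{-s}$. Since there are at
most $(eT/m)^m$ sets of size at most $m$, we discard at most
$2(eT/m)^mq^{m2^{-s}}$ persons.

Suppose that $b$ persons are left. We mask one of them completely.
\begin{itemize}
\item In each tube, at most one of these $b$ persons is unmasked by the other
  $b-1$. So one of them, say $j$, has at most $T/b\le bm$ unmasked tubes in
  $B_j$.
\item While more than $m$ of her tubes remain, (ii) masks at least $m/2$ of
  them with one person. After at most $2b-2$ steps, at most $m$ remain.
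\item By (ii), at most $s$ further persons leave at most $m2^{-s}$ tubes.
\item By (i), one last person masks whatever is left.
\end{itemize}
This uses at most $(b-1)+(2b-2)+s+1=D-1$ persons, a contradiction. Hence
$N<b+2(eT/m)^mq^{m2^{-s}}$. Letting $T\to\infty$ gives
\[
  R\le\frac{\log_2(eb^2)+2^{3b-1-E}}{b^2}.
\]
If $E\ge2$, take $b=\lfloor(E+1)/3\rfloor$, which is allowed because $E\le D$.
Otherwise take $b=1$.
\end{proof}

\section{Unbounded Ct Values and Unique Disjunction}\label{sec:unique}

For unbounded range no head start is long enough. What remains is the matching
technique of \cite{WGV22}, which compares alternating sums of delays. We
determine exactly which block designs it can turn into codes.

\begin{dfn}[{\cite{WGV22}}]
Blocks $B_1,\dots,B_N$ are \emph{$d$-uniquely-disjunct} if they are $d$-disjunct
and there are no $i\ne j$ and $|C|\le d$ such that $B_i\setminus B(C)$ and
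$B_j\setminus B(C)$ are the same one-element set.
\end{dfn}

\subsection{A table of delays}

Let $F$ be a $T\times N$ integer matrix. A \emph{circuit of length $m\ge2$}
consists of distinct persons $j_1,\dots,j_m$ and distinct tubes
$t_1,\dots,t_m$. With $j_{m+1}:=j_1$, it \emph{vanishes} if
\begin{equation}\label{eq:circuit}
  \sum_{s=1}^m\bigl(F_{t_sj_s}-F_{t_sj_{s+1}}\bigr)=0 .
\end{equation}

\begin{lem}\label{lem:table}
For $g\ge2$ there is a table $F$ with entries in $\{0,\dots,(NT)^{g-1}\}$ in
which no circuit of length at most $g$ vanishes.
\end{lem}

\begin{proof}
Fill in the entries one at a time. By rotating or reversing, a circuit through
the current entry may be assumed to have that entry as $(t_1,j_1)$. So there
are at most $\sum_{m=2}^g((N-1)(T-1))^{m-1}\le(NT)^{g-1}$ such circuits. Each
one that the entry completes forbids one value, and so a value is available.
\end{proof}

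Vanishing circuits arise in the following way. Suppose that some persons carry
numbers $z_j$ and are the vertices of a multigraph whose edges are labeled by
distinct tubes. Suppose that each edge $ij$ with label $t$ satisfies
\begin{equation}\label{eq:edge}
  F_{ti}+z_i=F_{tj}+z_j .
\end{equation}
Then every cycle is a vanishing circuit, because \eqref{eq:circuit} telescopes.
Two parallel edges count as a cycle of length $2$. This is the cycle argument
of \cite[Section~VI]{WGV22}. The new point below is that disjunction alone
forces quadratically many edges, and hence a \emph{short} cycle.

\subsection{The characterization}

\begin{thm}[Any patients, any Ct values]\label{thm:exact}
Let $N\ge D\ge1$. Sets $B_1,\dots,B_N\subseteq[T]$ are the blocks of a
$(T,N,D)$-tropical code for unbounded range if and only if they are
$(D-1)$-uniquely-disjunct. In that case there is such a code within maximum
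delay $(NT)^5$.
\end{thm}

\begin{proof}
Necessity is proved in \cite[Section~VI]{WGV22}. For sufficiency, take $F$ from
Lemma~\ref{lem:table} with $g=6$. Let $S_{tj}:=F_{tj}$ for $t\in B_j$, and let
$S_{tj}:=\infty$ otherwise.

Suppose that $x\ne y$ give the same readings. Let $X_0$ and $Y_0$ be their sets
of patients, each of size at most $D$, and let $C:=X_0\cap Y_0$. A person
$j\in C$ has a tube $t$ that holds no other member of $X_0$. There
$S_{tj}+x_j=c_t\le S_{tj}+y_j$. By symmetry, $x_j=y_j$. Thus $X_0\ne Y_0$.

Put $X:=X_0\setminus C$ and $Y:=Y_0\setminus C$. We may assume that
$a:=|X|\ge|Y|$, so that $a\ge1$ and $|C|\le D-a$. The positive tubes are
$B(X_0)=B(Y_0)$. If $|Y|<a$, then the at most $D-1$ members of $Y_0$ cover the
block of a member of $X$. Hence $|Y|=a$.

Let $U:=B(X_0)\setminus B(C)$. For $j\in X\cup Y$, let
$U_j:=B_j\setminus B(C)\subseteq U$. For each $t\in U$, join a member of $X$ who
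dominates $t$ under $x$ to a member of $Y$ who dominates $t$ under $y$. This
gives a bipartite multigraph with $2a$ vertices and $|U|$ edges. It satisfies
\eqref{eq:edge} with $z=x$ on $X$ and $z=y$ on $Y$. It suffices to find a cycle
of length at most $6$.

List $X$ as $j_1,\dots,j_a$. We claim that $U_{j_s}$ has at least $a-s+1$ tubes
outside $U_{j_1}\cup\dots\cup U_{j_{s-1}}$. Otherwise $B_{j_s}$ is covered by
$C$, the $s-1$ earlier persons, and at most $a-s$ members of $Y$, one for each
remaining tube. These are at most $D-1$ persons, which proves the claim.
Summing over $s$,
\[
  |U|\ge a(a+1)/2 .
\]
There are four cases.
\begin{itemize}
\item $a=1$. Both sets $U_j$ equal $U$, so unique disjunction gives $|U|\ge2$.
\item $a=2$. Since $|C|+1\le D-1$, none of the four sets $U_j$ contains another.
  A set of three elements has no four such subsets, so $|U|\ge4$.
\item $a=3$. The bound above gives $|U|\ge6$.
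\item $a\ge4$. We may assume there are no parallel edges. By convexity,
  \[
    \sum_{i\in Y}\binom{\deg i}2\ge\frac{a(a^2-1)}8>\binom a2 .
  \]
  So two members of $X$ have two common neighbors, which gives a $4$-cycle.
\end{itemize}
In the first three cases the graph has at most six vertices and at least as
many edges as vertices. So it, too, has a cycle of length at most $6$. This
contradicts the choice of $F$.
\end{proof}

The same table serves every design and every $D$. Some polynomial dependence on
$N$ is unavoidable: for $T=2$ and $D=1$ one has $N\le2\ell+3$
\cite[Section~III]{WGV22}.

\begin{cor}[Two patients]
Let $w\ge2$. A family of at least two distinct $w$-subsets of $[T]$ underlies a
two-patient tropical code for unbounded range if and only if no $w+1$ tubes
contain three of its members.
\end{cor}

\begin{proof}
Distinct $w$-sets are $1$-disjunct. Two of them leave the same single tube $t$
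outside a third set $B$ exactly when all three lie in $B\cup\{t\}$.
\end{proof}

For fixed $w$, the optimal population is therefore $(\pi_w+o(1))\binom Tw$, where
$\pi_w>0$ is the Tur\'an density of the $w$-graph with three edges on $w+1$
vertices. Doubly disjunct designs reach only $O(T^{w-1})$. The case $w=2$ is the
use of Mantel's theorem in \cite[Section~IV]{WGV22}. For what is known about
$\pi_w$, see \cite{Sid24,YZ26,PYZ26}.

\section{Discussion}

\subsection{Open problems}

We have not determined the exponent when $w$ is a multiple of $D-1$ and
$w\ge3(D-1)$. It lies between $2k+1$ and $2k+2$. Must it be an integer?

When $w\le kD$, the tradeoff for limited delay is established only under
condition (b) or (c) of Theorem~\ref{thm:achieve}. Does it hold in general,
perhaps up to a factor $T^{o(1)}$?

The two bounds of Theorem~\ref{thm:rate} differ by a factor that is polynomial
in $D$. At $q=1$ this is the classical gap of $\log D$ for disjunct designs.

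\subsection{The detection limit}

In \cite{WGV22} it is asked whether it pays to delay specimens so long that some
positive tubes are reported as negative. Suppose the machine reports every
reading above $\ell+L$ as $\infty$, and allow arbitrary delays. In the proof of
Lemma~\ref{lem:necessary}, the distinguishing tube must now also satisfy
$S_{tj}\le\ell$. Give rank $\infty$ to all larger delays. The matrix is then
still $(D-1)$-exposed, and its blocks can only shrink. So the converse bounds of
Sections~\ref{sec:slope} and~\ref{sec:free} hold unchanged. Wherever we have
matching bounds, such long delays gain at most a constant factor in zero-error
testing.

\subsection{Additive viral loads}

Suppose that a positive tube really reads $-\log_2\sum_j2^{-S_{tj}-x_j}$, with an
error of at most $\eta$. This differs from the tropical reading by an amount in
$[-\log_2D-\eta,\eta]$. If consecutive ranks are spaced more than
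$L+\log_2D+2\eta$ cycles apart, the least rank $\rho_t$ can still be read off.
The codes from Lemma~\ref{lem:sufficient} then still identify all patients.

\appendices

\section{Fine Delays (Proof of Theorem~\ref{thm:achieve}(c))}\label{app:fine}

Let $A$ be the matrix of Proposition~\ref{pro:slope} with
$q':=\max(1,\lfloor q/2\rfloor)$ ranks. Its population has the required order,
and $NT\le T^{2k+2}$. Take $F$ from Lemma~\ref{lem:table} with $g=2D$. Its
entries are at most $T^{4D(k+1)}\le\min(\ell,L)$. Put
\[
  S:=(2L+1)A+F .
\]
If $q'=1$, the delays are at most $\ell$. Otherwise they are at most
$(L+1)(q-2)+L\le\ell$. Since $0\le F_{tj}+x_j\le2L$, a patient of smaller rank
always contributes a strictly smaller value to a tube.

Suppose that $x\ne y$ give the same readings, with patient sets $X_0$ and $Y_0$.
Every $j\in X_0$ has $w-k(D-1)=r\ge2$ or more tubes in which no other member of
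$X_0$ masks her. Fix two of them. She alone dominates these tubes under $x$. As
in the proof of Theorem~\ref{thm:exact}, it follows that $x$ and $y$ agree on
$X_0\cap Y_0$. Put $X:=X_0\setminus Y_0$ and $Y:=Y_0\setminus X_0$. We may assume
that $|X|\ge|Y|$, and then $X\ne\emptyset$.

For each $j\in X$ and each of her two tubes $t$, choose a person $i$ who
dominates $t$ under $y$. Then $i\in Y$, since a common patient would also
dominate $t$ under $x$. Join $j$ to $i$ by an edge labeled $t$. Reducing $c_t$
modulo $2L+1$ gives $F_{tj}+x_j=F_{ti}+y_i$, which is \eqref{eq:edge}. The graph
has $2|X|\ge|X|+|Y|$ edges with distinct labels. So it has a cycle of length at
most $2D$, contradicting the choice of $F$.

\section{Second Derivatives (Proof of Proposition~\ref{pro:cubic})}
\label{app:cubic}

The upper bound is Theorem~\ref{thm:converse} with $k=1$. For the construction,
the persons are the $h^4$ polynomials $f=f_0+f_1z+f_2z^2+f_3z^3$ with
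coefficients in $\{0,\dots,h-1\}$. For $\alpha\in[w-1]$, person $f$ joins the
\emph{ordinary} tube $(\alpha,f(\alpha))$, which is ranked lexicographically by
$(f''(\alpha),f'(\alpha))$. She also joins a \emph{special} tube indexed by
$f_3$, which is ranked lexicographically by $(-f_2,-f_1)$. There are $O(h)$
tubes.

Let $g:=\tilde f-f\ne0$. We count the tubes of $f$ in which $\tilde f$ masks her.
\begin{itemize}
\item If $\deg g=3$, they do not share the special tube. If they share three
  ordinary tubes, then $g''$ is a nonconstant linear function that vanishes at
  the mean of the three roots. So $g''$ is positive at one root. In any case at
  most two tubes are masked.
\item If $\deg g\le2$, they share at most two ordinary tubes. Suppose that
  $\tilde f$ masks $f$ in the special tube. Then $g_2>0$, or $g_2=0<g_1$, or $g$
  is constant. In each case no ordinary tube is masked.
\end{itemize}
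Thus everyone masks $f$ in at most two of her tubes, and whoever masks her in
the special tube masks her in no other. If $D-1$ persons mask her in the special
tube, they mask her in at most $1+2(D-2)<w$ tubes in all. So the matrix is
$(D-1)$-exposed. Break ties and apply Lemma~\ref{lem:sufficient}(b).

\end{document}
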